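\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times,fullpage}
\usepackage{algorithm,algcompatible}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem*{thm*}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\vb}[1]{\mathbf{#1}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sb}{\mathbb{S}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Ahat}{\widehat{A}}
\newcommand{\Astar}{A_\star}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

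\title{Nonlinear System Identification under Arbitrary Disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finite time guarantees for the identification of nonlinear dynamical systems rely on process noise that averages out or is usually absent. We study systems whose transitions are linear in known features when the disturbance is an arbitrary bounded sequence, required only to be independent of the experimenter's random choices. We determine when such a system can be identified from one trajectory. There is a critical disturbance level, defined in control theoretic terms, above which no method is consistent and below which $T$ samples give an error of order $T^{-1/2}$. The constant in this rate is doubly exponential in the time the inputs need to act on the features, and in general no method can avoid this. However, when feedback can steer the features, we give an active learning method that needs only polynomially many samples and attains, up to logarithmic factors, the minimax rate for independent noise. It requires no warm start, no resets, and no continuity of the features.
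\end{abstract}

\section{Introduction}

Mania, Jordan, and Recht \cite{mjr} showed that a careful choice of inputs makes it possible to estimate, from a single trajectory, the matrix $\Astar$ of a nonlinear system
\begin{align}
\label{eq:system}
x_{t+1} = f(x_t,u_t) + \Astar\phi(x_t,u_t) + w_t .
\end{align}
Here $x_t$ is the observed state, $u_t$ is the input, and $w_t$ is an unobserved disturbance. The drift $f$ and the feature map $\phi$ are known. The choices $f=0$ and $f(x,u)=x$ give the two models considered in \cite{mjr}.

Their analysis treats the disturbance in two ways. To control the system it uses only a bound on $\norm{w_t}$. To estimate $\Astar$ it needs the $w_t$ to be independent and of mean zero, and later work on active identification \cite{lee,wsj} needs this too. Wind, friction, and changing loads do not behave in this way. They are biased and persistent, and because the state remembers past disturbances, the regressors are correlated with the present one. For linear systems there is a classical remedy: apply random inputs and use them as instrumental variables \cite{hks,sbr,ss}. For nonlinear systems both least squares and this remedy can fail.

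\begin{example}
\label{ex:intro}
Consider the scalar system $x_{t+1}=u_t+a\sin x_t+w_t$, with $|u_t|\le 1$ and $|w_t|\le\pi$.

Suppose $a=0$, $x_0=\pi/2$, and $w_t=\pi/2$ for all $t$. Then $\sin x_t\in[\cos 1,1]$, so the feature is persistently excited. Nonetheless, the least squares estimate $\frac{\pi}{2}\sum_t\sin x_t/\sum_t\sin^2x_t$ is at least $\pi/2$, however the inputs are chosen.

Suppose instead that the $w_t$ are i.i.d.\ and uniform on $[-\pi,\pi]$. Then, for $t\ge1$, the feature $\sin x_t$ is independent of any signal injected by the experimenter. No function of that signal can serve as an instrument. \hfill$\square$
\end{example}

It is therefore not clear whether one method can cope with all bounded disturbances, even in this example. We answer this question for the whole class \eqref{eq:system} with bounded Lipschitz $f$ and $\phi$. Say that a disturbance sequence \emph{freezes} a direction $v$ of the feature space if, under this disturbance, the signal $\ip{v}{\phi(x_t,u_t)}$ is the same for all input sequences. A frozen signal can be passed off as part of the disturbance, so it is an obstruction to identification. We show that there is no other obstruction.

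\begin{thm*}[Informal]
Let $b_\star$ be the smallest disturbance level at which some direction can be frozen. If disturbances can be larger than $b_\star$, no method can identify $\Astar$. If they are bounded by a number smaller than $b_\star$, then $\Astar$ can be identified at the rate $T^{-1/2}$.
\end{thm*}

In Example~\ref{ex:intro} we have $b_\star=\infty$, because $u\mapsto\sin(u+c)$ is never constant. Hence $a$ can be estimated at the parametric rate under bounded disturbances of any size.

Identification can nevertheless be very expensive. We exhibit systems whose inputs have a large effect on every feature direction within $H$ steps, and which still require $\exp(\exp(\Omega(H)))$ samples. In these systems the disturbance decides the sign of the effect. This difficulty disappears when feedback can fix the sign, as it can under the tracking conditions of \cite{mjr}. For this case we propose an active method, which repeats three steps:
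\begin{itemize}
\item It selects the direction $v$ about which the experiments performed so far say the least.
\item It repeatedly samples a model, flips a coin, and uses the model to push $\ip{v}{\phi}$ up or down according to the coin. The distribution over models is learned along the way.
\item It averages the observations with the signs of the coins, which cancels the disturbance.
\end{itemize}

\begin{thm*}[Informal]
If feedback can steer the features, then after a polynomial number of steps our method outputs an estimate such that, with high probability and up to logarithmic factors,
\begin{align*}
\norm{\Ahat-\Astar}\lesssim \frac{\text{size of the disturbance}\times\text{number of features}}{\text{steering margin}}\sqrt{\frac{\text{horizon}}{\text{number of data points}}}.
\end{align*}
This rate cannot be improved even when the disturbances are i.i.d.\ and of mean zero.
\end{thm*}

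The assumptions are collected in Section~\ref{sec:assumptions} and the results in Section~\ref{sec:main}. Section~\ref{sec:general} analyzes an estimator that needs no control over the system. Sections~\ref{sec:proof1} and \ref{sec:proof2} prove the two main theorems, and the lower bounds are proved in Appendix~\ref{app:lower}. We review earlier work in Section~\ref{sec:related} and list open questions in Section~\ref{sec:discussion}.

\textbf{Notation:} We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\norm{\cdot}_F$ for the Frobenius norm, and $\Sb^{k-1}$ for the unit sphere of $\RR^k$. Bold letters denote sequences of length $H$, such as $\vb w=(w_0,\ldots,w_{H-1})$, and $\norm{\vb w}_\infty=\max_i\norm{w_i}$. The letter $c$ denotes positive universal constants that may change from line to line. Throughout, $\delta\in(0,1)$.

\section{Assumptions}
\label{sec:assumptions}

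States lie in $\RR^d$, inputs in a compact set $\Ucal\subset\RR^p$, and features in $\RR^k$. We divide the trajectory into consecutive \emph{blocks} of $H$ steps. The state is never reset, so each block starts where the previous one ended. The constants in the assumptions below are known to the experimenter. The first two assumptions are used throughout.

\begin{assumption}
\label{as:bounded}
We have $\norm{\Astar}\le b_A$ and $\norm{\phi(x,u)}\le b_\phi$ for all $x$ and $u$.
\end{assumption}

\begin{assumption}
\label{as:noise}
We have $\norm{w_t}\le b_w$ for all $t$, where $b_w>0$. The $H$ disturbances of a block are fixed when the block begins. They may depend in any way on the past, but the random numbers that the method draws from then on are independent of them and of the past.
\end{assumption}

Every bounded deterministic sequence satisfies Assumption~\ref{as:noise}, for every $H$. So does every bounded random process that is independent of the method, including the noise of \cite{mjr}. We call $\vb w$ \emph{admissible} if $\norm{\vb w}_\infty\le b_w$. We denote by $\mathcal F_n$ the $\sigma$-algebra generated by everything that precedes block $n$ together with the disturbances of block $n$.

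Some such restriction is needed. A disturbance that sees the current state and input can equal $(A-\Astar)\phi(x_t,u_t)$, and so imitate any $A$ within distance $b_w/b_\phi$ of $\Astar$. A fixed sequence can do the same against a deterministic method, whose inputs are predictable. Hence the method must be randomized.

For a matrix $A$ we denote by $\phi_i(A,x,\pi,\vb w)$ the feature vector at step $i\in\{0,\ldots,H-1\}$ when the system with matrix $A$ starts at $x$, follows the deterministic causal feedback policy $\pi$, and receives the disturbances $\vb w$. An input sequence $\vb u$ is a special case of a policy. The next two assumptions are those of our general estimator.

\begin{assumption}
\label{as:lip}
The maps $f$ and $\phi$ are continuous, and they are $L$-Lipschitz in $x$.
\end{assumption}

Let $\nu$ be a probability measure on $\Ucal$, and let $\vb u$ and $\vb u'$ be independent with law $\nu^{\otimes H}$. We measure the \emph{influence} of the inputs on a direction $v$ by
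\begin{align*}
I_H(A,x,\vb w,v)=\EE\sum_{i=0}^{H-1}\ip{v}{\phi_i(A,x,\vb u,\vb w)-\phi_i(A,x,\vb u',\vb w)}^2 .
\end{align*}

\begin{assumption}
\label{as:influence}
There are $\rho>0$ and a set $\Xcal$ containing the first state of every block such that $I_H(\Astar,x,\vb w,v)\ge\rho^2$ for all $x\in\Xcal$, all admissible $\vb w$, and all $v\in\Sb^{k-1}$.
\end{assumption}

Assumption~\ref{as:influence} says that no direction is frozen. It does not say that the experimenter can predict what the inputs will do. Our active method replaces Assumptions~\ref{as:lip} and \ref{as:influence} by a condition of that kind. Fix $\alpha>0$, $b_Q\ge b_\phi$, and an integer $m\ge1$. A \emph{plan} for $(A,x,v)$ consists of a time $h<H$, two policies $\pi^+,\pi^-$, and two polynomials $Q^+,Q^-$ on $\RR^{dH}$ of degree at most $m$, such that
\begin{align}
\label{eq:plan1}
&s\,\ip{v}{\phi_h(A,x,\pi^s,\vb w)}\ge Q^s(\vb w) &&\text{for $s=\pm1$ and all $\vb w$,}\\
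\label{eq:plan2}
&Q^+(\vb w)+Q^-(\vb w)\ge2\alpha\ \text{ and }\ |Q^{\pm}(\vb w)|\le b_Q &&\text{for all admissible $\vb w$.}
\end{align}
We call $A$ \emph{steerable} if it has a plan for every $x\in\RR^d$ and $v\in\Sb^{k-1}$.\footnote{Plans are taken to be measurable in $(x,v)$, and we fix one such choice for each steerable matrix. The proof uses \eqref{eq:plan1} only for $\norm{\vb w}_\infty\le4\sqrt K b_w$, with $K$ defined in \eqref{eq:JK}, so it is enough to require it on that set.}

\begin{assumption}
\label{as:steer}
The matrix $\Astar$ is steerable.
\end{assumption}

In words, one policy pushes $\ip{v}{\phi_h}$ up, the other pushes it down, and the polynomials certify that the gap survives the disturbance. Note that $\alpha\le b_\phi$. The main case is $m=2$, in which \eqref{eq:plan1} is a dissipation inequality of the kind used in robust control \cite{willems}.

\begin{example}[Trajectory tracking]
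\label{ex:tracking}
Suppose that for every $x$ and $v$ there are two noiseless reference trajectories from $x$ whose features $\bar\phi^+$ and $\bar\phi^-$ at a common time $h<H$ satisfy $\ip{v}{\bar\phi^+-\bar\phi^-}\ge4\alpha$. Suppose also that feedback can track them, in the sense that $\norm{\phi_h-\bar\phi^{\pm}}\le\sum_{i<h}\gamma_i\norm{w_i}$ for some $\gamma_i\geq0$. Since $2\norm{w}\le b_w+\norm{w}^2/b_w$, the polynomials
\begin{align*}
Q^s(\vb w)=s\,\ip{v}{\bar\phi^s}-\frac12\sum_{i<h}\gamma_i\Big(b_w+\frac{\norm{w_i}^2}{b_w}\Big)
\end{align*}
give a plan with $m=2$ and $b_Q=2b_\phi$ whenever $b_w\sum_i\gamma_i\le\alpha$.

Assumptions 1 and 3 of \cite{mjr} provide such a controller with $\gamma_i=L\gamma^{h-1-i}$, where $\gamma$ is their tracking constant. The condition on $b_w$ is then their bound on the size of the noise, up to a constant. Controllers that take several steps to reject a disturbance are covered as well.

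The requirement of two references is a two-sided version of their Assumption 4, which asks for one reference with $|\ip{v}{\bar\phi}|$ large. The one-sided version cannot suffice here: a constant feature satisfies it, and is indistinguishable from a constant disturbance. \hfill$\square$
\end{example}

\section{Main Results}
\label{sec:main}

A sequence $(w_t)_{t\ge0}$ is \emph{freezing} for $\Astar$ if there are $x_0\in\RR^d$ and $v\in\Sb^{k-1}$ such that, for every $t$, the value of $\ip{v}{\phi(x_t,u_t)}$ along \eqref{eq:system} does not depend on the input sequence. We define
\begin{align*}
b_\star=\inf\Big\{\sup_t\norm{w_t}\;:\;(w_t)_{t\ge0}\text{ is freezing for }\Astar\Big\}\in[0,\infty].
\end{align*}

\begin{thm}
\label{thm:threshold}
Suppose Assumptions~\ref{as:bounded} and \ref{as:lip} hold, $f$ is bounded, and $\norm{\Astar}<b_A$.
\begin{enumerate}
\item[(a)] If $b_w<b_\star$, there are a block length $H$, a constant $C$, a neighborhood of $\Astar$, and a method with the following property. For every true matrix $A$ in the neighborhood, every initial state, every disturbance satisfying Assumption~\ref{as:noise}, and every $T\ge2H$, the estimate obtained from $T$ steps satisfies, with probability at least $1-\delta$,
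\begin{align*}
\norm{\Ahat-A}\le C\sqrt{\log(2/\delta)/T}.
\end{align*}
\item[(b)] If $b_w>b_\star$, every neighborhood of $\Astar$ contains a matrix $A\ne\Astar$ that no method can distinguish from $\Astar$. That is, for some initial state and two fixed disturbance sequences bounded by $b_w$, the two systems produce the same states under every input sequence.
\end{enumerate}
\end{thm}

The method in part (a) uses random inputs and the estimator of Section~\ref{sec:general}. Its constant is doubly exponential in $H$. Moreover, the influence of random inputs can be exponentially small in the dimension, as in Example 1 of \cite{mjr}. Algorithm~\ref{alg:main} avoids both problems for steerable systems. It uses the two integers
\begin{align}
\label{eq:JK}
J=\Big\lceil4k\log_2\frac{6b_\phi}{\alpha}\Big\rceil,\qquad K=\Big\lceil4k\log_2\Big(2+\frac{2b_Ab_\phi}{b_w}\Big)\Big\rceil .
\end{align}

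\begin{algorithm}[h!]
\caption{Active identification under arbitrary disturbances}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE The maps $f$ and $\phi$, the constants in Assumptions~\ref{as:bounded}, \ref{as:noise}, and \ref{as:steer}, and $T$, $\delta$.
\STATE Set $N\gets\lfloor T/(JH)\rfloor$.
\FOR{epochs $j=1,\ldots,J$}
\STATE Let $v_j$ be a unit eigenvector of $\sum_{l<j}\psi_l\psi_l^\top$ with the smallest eigenvalue.
\STATE Initialize the distribution $\mu$ over models as in Section~\ref{sec:screen}.
\FOR{blocks $n=1,\ldots,N$}
\STATE Draw a model $A_n\sim\mu$ and, independently, a uniform sign $s_n\in\{\pm1\}$.
\STATE \textbf{Steer:} take the plan for $(A_n,x,v_j)$, where $x$ is the current state, and run $\pi^{s_n}$.
\STATE \textbf{Measure:} record $s_n\phi(x_h,u_h)$ and $s_n(x_{h+1}-f(x_h,u_h))$, where $h$ is the time of the plan and steps are counted within the block.
\STATE Update $\mu$ as in Sections~\ref{sec:screen} and \ref{sec:weights}.
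\ENDFOR
\STATE Let $\psi_j\in\RR^k$ and $y_j\in\RR^d$ be the averages of the two recorded quantities over the epoch.
\ENDFOR
\STATE Output $\Ahat\in\arg\min_A\sum_{j=1}^J\norm{y_j-A\psi_j}^2$.
\end{algorithmic}
\end{algorithm}

\begin{thm}
\label{thm:active}
Suppose Assumptions~\ref{as:bounded}, \ref{as:noise}, and \ref{as:steer} hold. From any initial state, with probability at least $1-\delta$, the output of Algorithm~\ref{alg:main} satisfies
\begin{align}
\label{eq:rate}
\norm{\Ahat-\Astar}_F\le\frac{6\,b_wJ}{\alpha}\sqrt{\frac{H\log(4/\delta)}{T}},
\end{align}
provided that
\begin{align}
\label{eq:burnin}
T\ge c\,HJ\,\frac{b_Q^2}{\alpha^2}\,(128\,dkK)^{m+1}\log\Big(\Big(2+\frac{b_Ab_\phi}{b_w}\Big)\frac{mT}{\delta}\Big).
\end{align}
\end{thm}

Up to logarithmic factors the error is $(b_wk/\alpha)\sqrt{H/T}$. In Example~\ref{ex:tracking}, condition \eqref{eq:burnin} asks for about $Hd^3k^7b_\phi^2/\alpha^2$ steps. Hence the rate of \cite{mjr} survives the removal of both the stochastic noise model and the warm start.\footnote{The bound displayed in Theorem 1 of the June 2020 version of \cite{mjr} is smaller by a factor $\sqrt k$. The factor $1/k$ in their Proposition 3 is not carried into the last step of their proof. We compare with the bound obtained by restoring it.} The price is the two-sided reachability condition and a burn-in of higher degree. The prior bound $b_A$ enters only through logarithms, and $\phi$ may be discontinuous, as it is for piecewise affine systems. Like \cite{mjr}, we count samples and treat planning as an oracle.

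The next result shows that the rate \eqref{eq:rate} is optimal up to logarithmic factors, and that influence alone does not allow any method to be efficient.

\begin{thm}
\label{thm:lower}
\begin{enumerate}
\item[(a)] For all $k,H,\alpha,b_w,b_A$ there are maps $f,\phi$ with $d=2$ and $b_\phi=2\alpha$, and i.i.d.\ zero mean noise bounded by $b_w$, such that every method that uses $T\ge H$ steps has
\begin{align*}
\sup_{\Astar}\EE\norm{\Ahat-\Astar}^2\ge c\min\Big\{\frac{b_w^2k^2H}{\alpha^2T},\,b_A^2\Big\}.
\end{align*}
The supremum is over matrices of norm at most $b_A$ that are steerable with $m=2$ and $b_Q=b_\phi$.
\item[(b)] For every $H\ge16$ there are bounded maps $f,\phi$ satisfying Assumption~\ref{as:lip}, with $d=6$, $k=2$, $b_\phi\le c$, and $L\le cH$, and two matrices $A_0=0$ and $A_1$ with $\norm{A_1}=1$, with the following properties. Both matrices satisfy Assumption~\ref{as:influence} with $b_w=1$, $\rho=1/4$, and $\Xcal=\RR^6$. Yet, for a random disturbance sequence independent of the method, every method that uses
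\begin{align*}
T\le\tfrac1{20}\,2^{2^{H/2-9}}
\end{align*}
steps has error at least $1/2$ with probability at least $1/3$ under one of the two matrices.
\end{enumerate}
\end{thm}

It remains to describe how Algorithm~\ref{alg:main} chooses its models. Given an observed block with features $\phi_i=\phi(x_i,u_i)$, the \emph{residuals} of a matrix $A$ are
\begin{align}
\label{eq:residual}
r_i(A)=x_{i+1}-f(x_i,u_i)-A\phi_i=w_i+(\Astar-A)\phi_i .
\end{align}
The observed block is exactly the trajectory that the model $A$ would produce under the same policy and the disturbance $\vb r(A)$. Therefore, when we follow the plan of a model $A$, inequality \eqref{eq:plan1} holds on the real system with right-hand side $Q^s(\vb r(A))$, however wrong $A$ is. We need models whose residuals are benign \emph{when their own plans are executed}.

\subsection{Screening the models}
\label{sec:screen}

Let $\varepsilon=b_w/(m^2Nb_\phi)$, and let $\Acal$ be a maximal $\varepsilon$-separated set of steerable matrices of norm at most $b_A$. A comparison of volumes gives $|\Acal|\le(1+2b_A/\varepsilon)^{dk}$. By Assumption~\ref{as:steer}, some $A^\circ\in\Acal$ satisfies $\norm{A^\circ-\Astar}\le\varepsilon$.

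During an epoch the method keeps a list of transitions, called \emph{anchors}, which is initially empty. Let $V=(b_w/b_A)^2I+\sum\phi\phi^\top$, where the sum is over the anchors. A model in $\Acal$ is \emph{active} if its residual on every anchor has norm at most $2b_w$. Initially $\mu$ is uniform on $\Acal$.

A block is \emph{exceptional} if one of its features satisfies $\phi^\top V^{-1}\phi>1$, and \emph{regular} otherwise. After an exceptional block the method adds one such transition to the anchors and resets $\mu$ to the uniform distribution on the active models.

\subsection{Reweighting the models}
\label{sec:weights}

Screening controls residuals only up to a factor of order $\sqrt K$, which is too coarse for \eqref{eq:plan2}. The remaining work is done after the regular blocks. Let
\begin{align*}
D=(dk+1)^m,\quad R=b_Q(8\sqrt K)^m,\quad \delta'=\frac{\delta}{4J},\quad \ell=\log|\Acal|+2\log\frac{2N^2}{\delta'},\quad \eta=\frac1R\sqrt{\frac{K\ell}{DN}} .
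\end{align*}
Consider the polynomials of degree at most $m$ in the entries of $A$, viewed as functions on the active set. They form a space of dimension at most $D$. Let $(p_l)$ be an orthonormal basis of this space in $L^2(\mu)$, and let $\kappa(A,B)=\sum_lp_l(A)p_l(B)$ be its reproducing kernel.

In block $n$, write $Q_B$ for the polynomial $Q^{s_n}$ of the plan for $(B,x,v_j)$. Each active model receives the score
\begin{align}
\label{eq:score}
g(A)=\kappa(A,A_n)\,Q_{A_n}(\vb r(A))-\EE_{B\sim\mu}\big[\kappa(A,B)\,Q_B(\vb r(A))\big]+Q_A(\vb r(A)).
\end{align}
If the block is regular, $\mu(A)$ is multiplied by
\begin{align}
\label{eq:update}
G(A)=1+\eta g(A)+\eta^2g(A)^2+26\eta^2R^2\kappa(A,A)
\end{align}
and renormalized. Since $G\ge3/4$, every active model keeps a positive weight.

The score is designed to have two properties. Its average under $\mu$ is the value certified by the model that was played. For the true model, whose residuals do not depend on which model was played, the first two terms of \eqref{eq:score} cancel in expectation.

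\section{General Guarantee on Estimation}
\label{sec:general}

In this section we estimate $\Astar$ using only the influence of the inputs. In each of $N$ blocks we draw two independent input sequences $\vb u^+,\vb u^-\sim\nu^{\otimes H}$ and an independent uniform sign $s$, and we apply $\vb u^s$. The residuals of $\Astar$ carry no information about $s$. We construct test functions that correlate with $s$ when they are evaluated at the residuals of any other matrix.

Let $\Lambda\ge2$ be an upper bound on $L$, $b_A$, $b_\phi$, $b_w$, and $1/\rho$. The tests are indexed by triples $\theta=(A,B,E)$ of $d\times k$ matrices with $\norm{A},\norm{B}\le b_A$ and $\norm{E}\le1$. Given the first state $x$ of the block and a sequence $\vb y\in\RR^{dH}$, we \emph{replay} both input sequences. Starting from $\xi_0^\pm=x$, and writing $\varphi_i^\pm=\phi(\xi_i^\pm,u_i^\pm)$, we set
\begin{align}
\label{eq:replay}
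\begin{split}
\xi^-_{i+1}&=f(\xi_i^-,u_i^-)+A\varphi_i^-+y_i,\\
\xi^+_{i+1}&=f(\xi_i^+,u_i^+)+B\varphi_i^++y_i-(B-A)\varphi_i^- .
\end{split}
\end{align}
Then we define
\begin{align*}
e_i(\vb y)=E(\varphi_i^+-\varphi_i^-),\qquad F(\theta,\vb y)=\sum_{i=0}^{H-1}\omega_i\ip{y_i}{e_i(\vb y)}.
\end{align*}
The weights are defined backward in time. With $M=\Lambda^{4H}$ and $\Omega_j=\sum_{i\ge j}\omega_i$, they are
\begin{align}
\label{eq:omega}
\omega_{H-1}=1,\qquad\omega_j=2H\Lambda^2M^2\,\Omega_{j+1}^2\quad(j<H-1).
\end{align}
Using a subscript $n$ for the quantities of block $n$, our estimator is
\begin{align}
\label{eq:estimator}
\Ahat\in\arg\min_A\max_{B,E}|Z(A,B,E)|,\qquad Z(\theta)=\sum_{n=1}^Ns_nF_n(\theta,\vb r_n(A)).
\end{align}

\begin{prop}
\label{prop:general}
Under Assumptions~\ref{as:bounded}--\ref{as:influence}, with probability at least $1-\delta$ the estimator \eqref{eq:estimator} satisfies
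\begin{align*}
\norm{\Ahat-\Astar}\le\Lambda^{cH2^H}\sqrt{\frac{dk+\log(2/\delta)}{N}} .
\end{align*}
\end{prop}

\begin{proof}
Let $\bar Z(\theta)=\sum_n\EE[s_nF_n(\theta,\vb r_n(A))\mid\mathcal F_n]$. Each conditional expectation is an explicit integral over $(\vb u^+,\vb u^-,s)$, so $\bar Z$ is defined for all $\theta$ simultaneously. Since $\vb r_n(\Astar)=\vb w_n$ and $s_n$ is independent of $(\mathcal F_n,\vb u_n^+,\vb u_n^-)$,
\begin{align}
\label{eq:null}
\bar Z(\Astar,B,E)=0\quad\text{for all }B,E.
\end{align}

\emph{The tests detect every error.} Fix $A\neq\Astar$. Let $\epsilon=\norm{\Astar-A}$ and $\theta_A=(A,\Astar,(\Astar-A)/\epsilon)$. We claim that
\begin{align}
\label{eq:drift}
\bar Z(\theta_A)\ge N\epsilon\rho^2/8 .
\end{align}
Consider one block. Let $\phi_i^\pm=\phi_i(\Astar,x,\vb u^\pm,\vb w)$, and let $r_i^\pm=w_i+(\Astar-A)\phi_i^\pm$ be the residuals that we would observe for $s=\pm1$. For $\theta=\theta_A$ and $\vb y=\vb r^-$, induction on $i$ shows that both recursions in \eqref{eq:replay} coincide with the true system driven by $\vb w$. Hence $\varphi_i^\pm=\phi_i^\pm$, and
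\begin{align}
\label{eq:shift}
r_i^+-r_i^-=\epsilon\,e_i(\vb r^-).
\end{align}

The function $e_i$ depends only on $y_0,\ldots,y_{i-1}$. One step of \eqref{eq:replay} multiplies the larger of the perturbations of $\xi_i^+$ and $\xi_i^-$ by at most $L+3b_AL\le\Lambda^4$. Therefore
\begin{align*}
\norm{e_i(\vb y)-e_i(\vb y')}\le2L\sum_{j<i}\Lambda^{4(i-1-j)}\norm{y_j-y_j'}\le\Lambda^{4H-4}\sum_{j<i}\norm{y_j-y_j'} .
\end{align*}
Also, $\norm{r_i^+}\le b_w+2b_Ab_\phi\le\Lambda^4$. Write $a_i=\norm{e_i(\vb r^-)}$ and $\Omega_H=0$. By \eqref{eq:shift},
\begin{align*}
F(\theta_A,\vb r^+)-F(\theta_A,\vb r^-)&=\sum_i\omega_i\Big(\epsilon a_i^2+\ip{r_i^+}{e_i(\vb r^+)-e_i(\vb r^-)}\Big)\\
&\ge\epsilon\sum_j\big(\omega_ja_j^2-M\Omega_{j+1}a_j\big)\\
&\ge\epsilon\sum_j\Big(\frac{\omega_ja_j^2}{2}-\frac{M^2\Omega_{j+1}^2}{2\omega_j}\Big)
\;\ge\;\epsilon\Big(\frac12\sum_ja_j^2-\frac{\rho^2}{4}\Big).
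\end{align*}
The last step uses $\omega_j\ge1$, \eqref{eq:omega}, and $1/\Lambda\le\rho$.

Let $v$ be a top right singular vector of $E=(\Astar-A)/\epsilon$. Since $\norm{E}=1$, we have $a_j\ge|\ip{v}{\phi_j^+-\phi_j^-}|$. Assumption~\ref{as:influence} then shows that $\sum_ja_j^2$ has conditional mean at least $\rho^2$. The average of $sF(\theta_A,\vb r^s)$ over $s$ is half of the difference displayed above, and \eqref{eq:drift} follows.

\emph{Concentration.} Let $C_0=3H\Lambda^2M^2\le\Lambda^{cH}$. By \eqref{eq:omega} we have $C_0\Omega_j\le(C_0\Omega_{j+1})^2$, so $\Omega_0\le\Lambda^{cH2^H}$. Give the parameter set the norm $\norm{\theta}=\max\{\norm A,\norm B,\norm E\}$. Changing $\theta$ to $\theta'$ perturbs each step of \eqref{eq:replay}, evaluated at $\vb y=\vb r(A)$, by at most $4b_\phi\norm{\theta-\theta'}$. Hence every summand of $Z$ is $\Lambda'$-Lipschitz in $\theta$, with $\Lambda'=\Lambda^{cH2^H}$. By Azuma's inequality, the process $X=Z-\bar Z$ satisfies
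\begin{align*}
\PP\big[|X(\theta)-X(\theta')|\ge z\big]\le2\exp\Big(-\frac{z^2}{\sigma^2\norm{\theta-\theta'}^2}\Big),\qquad\sigma=\Lambda'\sqrt{8N}.
\end{align*}
For such a process, Dudley's inequality \cite[Theorem 8.1.6]{vershynin} states that, with probability at least $1-\delta$,
\begin{align*}
\sup_{\theta,\theta'}|X(\theta)-X(\theta')|\le c\sigma\Big(\int_0^\infty\sqrt{\log\mathcal N(z)}\,dz+\mathrm{diam}\cdot\sqrt{\log(2/\delta)}\Big),
\end{align*}
where $\mathcal N(z)$ and $\mathrm{diam}$ are the covering numbers and the diameter of the parameter set. This set lies in a ball of radius $\Lambda$ in dimension $3dk$, and $X$ vanishes when $E=0$. We obtain
\begin{align*}
\sup_\theta|X(\theta)|\le\zeta:=c\Lambda\Lambda'\sqrt{N(dk+\log(2/\delta))}.
\end{align*}
On this event, \eqref{eq:null} and the definition of $\Ahat$ give $\max_{B,E}|Z(\Ahat,B,E)|\le\zeta$. Then \eqref{eq:drift} gives $N\norm{\Ahat-\Astar}\rho^2/8\le2\zeta$, which proves the proposition.
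\end{proof}

\section{Proof of Theorem~\ref{thm:threshold}}
\label{sec:proof1}

\paragraph{Part (a).} Choose $\nu$ with support $\Ucal$. Let $\Xcal$ be the closed ball of radius $\sup\norm{f}+b_Ab_\phi+b_w$. It contains every state after the first, for every matrix of norm at most $b_A$. The set $\mathcal C$ of triples $(x,(w_t)_{t\ge0},v)$ with $x\in\Xcal$, $\sup_t\norm{w_t}\le b_w$, and $v\in\Sb^{k-1}$ is compact in the product topology. The functions $I_H(\Astar,\cdot)$ are continuous on $\mathcal C$ and nondecreasing in $H$.

Suppose that they all vanish at some point of $\mathcal C$. Their integrands are continuous and $\nu$ has full support, so $\ip{v}{\phi(x_t,u_t)}$ does not depend on the inputs for any $t$. Then $(w_t)$ is freezing, which contradicts $b_w<b_\star$.

Hence the increasing open sets $\{I_H(\Astar,\cdot)>0\}$ cover $\mathcal C$. By compactness there are $H$ and $\rho>0$ with $I_H(\Astar,\cdot)\ge2\rho^2$ on $\mathcal C$. By uniform continuity, $I_H(A,\cdot)\ge\rho^2$ on $\mathcal C$ for all $A$ in a neighborhood of $\Astar$, which we take inside the ball of radius $b_A$. After we discard the first block, all these matrices satisfy Assumption~\ref{as:influence}. We conclude by applying Proposition~\ref{prop:general} with $N=\lfloor T/H\rfloor-1\ge T/(3H)$.

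\paragraph{Part (b).} Take a freezing sequence with $b=\sup_t\norm{w_t}<b_w$, together with its initial state $x_0$ and direction $v$. Let $a_t$ be the value of $\ip{v}{\phi(x_t,u_t)}$ common to all input sequences. For a unit vector $e\in\RR^d$ and $0<\epsilon\le(b_w-b)/b_\phi$, set
\begin{align*}
A=\Astar+\epsilon ev^\top,\qquad w_t'=w_t-\epsilon a_te .
\end{align*}
Then $\norm{w_t'}\le b_w$, and $A\phi(x_t,u_t)+w_t'=\Astar\phi(x_t,u_t)+w_t$ along every trajectory of the original system from $x_0$. By induction on $t$, the two systems have the same states under every input sequence. \hfill$\square$

\section{Proof of Theorem~\ref{thm:active}}
\label{sec:proof2}

We have $D\le(2dk)^m$ and $R^2=b_Q^2(64K)^m$. Also, $\ell$ is at most $c\,dk$ times the logarithm in \eqref{eq:burnin}. Therefore, if the constant in \eqref{eq:burnin} is large enough,
\begin{align}
\label{eq:Nlarge}
N\ge102^2\,R^2KD\ell/\alpha^2 .
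\end{align}
Since $R\ge\alpha$ and $\ell\ge1$, this implies $K\le N$ and $1/N\le\eta R\le1/4$. The argument proceeds as follows:
\begin{itemize}
\item An epoch has fewer than $K$ exceptional blocks, and in the other blocks all the polynomial values that appear in \eqref{eq:score} are bounded by $R$.
\item The sampled models certify almost as much as $A^\circ$ certifies at the true disturbances.
\item Consequently $\ip{v_j}{\psi_j}\ge\alpha/2$ in every epoch, and the final regression is well conditioned.
\end{itemize}
We use the following standard determinant argument (see \cite{aps}) twice. Its proof is in Appendix~\ref{app:det}.

\begin{lemma}
\label{lem:det}
Let $\psi_1,\ldots,\psi_n\in\RR^k$ have norms at most $b$, and let $V_j=\lambda I+\sum_{l\le j}\psi_l\psi_l^\top$ with $\lambda>0$. If $\psi_j^\top V_{j-1}^{-1}\psi_j\ge1$ for all $j$, then $n<4k\log_2(2\beta)$, where $\beta=\max\{1,b/\sqrt\lambda\}$.
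\end{lemma}

\subsection*{Part 1 of the proof of Theorem~\ref{thm:active}.}

Fix an epoch. Lemma~\ref{lem:det} with $\lambda=(b_w/b_A)^2$ shows that there are at most $K-1$ anchors, and hence at most $K-1$ exceptional blocks. The residuals of $A^\circ$ have norm at most $b_w+\varepsilon b_\phi\le2b_w$, so $A^\circ$ is always active.

Let $A$ be active and let $\Delta=\Astar-A$. By \eqref{eq:residual}, $\norm{\Delta\phi}\le3b_w$ on every anchor, so
\begin{align*}
\norm{\Delta V\Delta^\top}\le4b_w^2+9(K-1)b_w^2\le9Kb_w^2 .
\end{align*}
In a regular block every feature satisfies $\norm{\Delta\phi}\le\norm{\Delta V^{1/2}}\norm{V^{-1/2}\phi}\le3\sqrt Kb_w$. Hence $\norm{\vb r(A)}_\infty\le4\sqrt Kb_w$.

A univariate polynomial of degree at most $m$ that is bounded by $1$ on $[-1,1]$ is bounded by $(2z)^m$ on $[-z,z]$ for $z\ge1$, and its derivative is bounded by $m^2$ on $[-1,1]$. These are the inequalities of Chebyshev and Markov \cite{be}. The first, applied on lines through the origin, gives $|Q_B(\vb y)|\le R$ whenever $\norm{\vb y}_\infty\le4\sqrt Kb_w$. Therefore, for all active $A$ and $B$,
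\begin{align}
\label{eq:range}
|Q_B(\vb r(A))|\le R\quad\text{if the block is regular or if }A=A^\circ .
\end{align}
Next, $\norm{\vb r(A^\circ)-\vb w}_\infty\le b_w/(m^2N)$. Hence the polynomial $z\mapsto Q_B\big(\vb w+zm^2N(\vb r(A^\circ)-\vb w)\big)$ is bounded by $R$ on $[-1,1]$. The derivative bound then gives, in every block,
\begin{align}
\label{eq:approx}
|Q_B(\vb r(A^\circ))-Q_B(\vb w)|\le R/N .
\end{align}

\subsection*{Part 2 of the proof of Theorem~\ref{thm:active}.}

For block $n$ of the epoch, let $q_n=Q_{A_n}(\vb r(A_n))$ and $q_n^\circ=Q_{A^\circ}(\vb w)$.

\begin{prop}
\label{prop:regret}
With probability at least $1-\delta'$,
\begin{align*}
\sum_{n\ \mathrm{regular}}(q_n^\circ-q_n)\le48R\sqrt{KDN\ell}.
\end{align*}
\end{prop}

\begin{proof}
We first study one block. Let $\EE_n$ denote expectation given $\mathcal F_n$ and $s_n$. Under $\EE_n$ the distribution $\mu$, the polynomials $Q_B$, and the disturbance $\vb w$ are fixed, and $A_n\sim\mu$. This is where Assumption~\ref{as:noise} enters. For the analysis we define $g$ and $G$ by \eqref{eq:score} and \eqref{eq:update} in exceptional blocks too.

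For every polynomial $p$ of degree at most $m$, the kernel satisfies
\begin{align}
\label{eq:kernel}
\EE_{A\sim\mu}[\kappa(A,B)p(A)]=p(B),\qquad\EE_{B\sim\mu}\,\kappa(A,B)^2=\kappa(A,A),\qquad\EE_{A\sim\mu}\,\kappa(A,A)\le D .
\end{align}
Taking $p=1$ and using the Cauchy--Schwarz inequality gives $\kappa(A,A)\ge1$. Hence, in the two cases covered by \eqref{eq:range}, we have $|g(A)|\le R\big(|\kappa(A,A_n)|+2\sqrt{\kappa(A,A)}\big)$, and so
\begin{align}
\label{eq:second}
g(A)^2\le2R^2\kappa(A,A_n)^2+8R^2\kappa(A,A).
\end{align}

\emph{The weight of $A^\circ$.} Write $\kappa^\circ=\kappa(A^\circ,A^\circ)$. If we replace $\vb r(A^\circ)$ by $\vb w$ in \eqref{eq:score}, the first two terms cancel under $\EE_n$ and the third equals $q_n^\circ$. By \eqref{eq:approx} and \eqref{eq:kernel}, this replacement changes the expectation by at most $3R\sqrt{\kappa^\circ}/N\le3\eta R^2\kappa^\circ$. Together with \eqref{eq:second}, this shows that $z=\eta g(A^\circ)$ satisfies
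\begin{align*}
\EE_nz\ge\eta q_n^\circ-3\eta^2R^2\kappa^\circ,\qquad\EE_nz^2\le10\eta^2R^2\kappa^\circ .
\end{align*}
Let $\sigma=26\eta^2R^2\kappa^\circ$ and $a=1+\sigma$, so that $G(A^\circ)=a+z+z^2$. For every real $z$,
\begin{align*}
(a+z+z^2)(a-z+z^2)=a^2+(2a-1)z^2+z^4\ge a^2 .
\end{align*}
Using this inequality and $1-\eta q_n^\circ\ge3/4$, we find
\begin{align}
\label{eq:super1}
\EE_n\frac1{G(A^\circ)}\le\frac{a-\EE_nz+\EE_nz^2}{a^2}\le\frac{1-\eta q_n^\circ+\frac32\sigma}{1+2\sigma}\le1-\eta q_n^\circ\le e^{-\eta q_n^\circ}.
\end{align}

\emph{The normalizing constant.} Once the block has been observed, $\vb r(A)$ is an affine function of $A$. Hence $A\mapsto Q_B(\vb r(A))$ is a polynomial of degree at most $m$ for each $B$. The first identity in \eqref{eq:kernel} gives
\begin{align*}
\EE_{A\sim\mu}\,g(A)=Q_{A_n}(\vb r(A_n))-\EE_{B\sim\mu}Q_B(\vb r(B))+\EE_{A\sim\mu}Q_A(\vb r(A))=q_n .
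\end{align*}
In a regular block, \eqref{eq:kernel}, \eqref{eq:second}, and $|\eta q_n|\le1/4$ then give
\begin{align}
\label{eq:normalizer}
\EE_{A\sim\mu}\,G(A)\le1+\eta q_n+\eta^2R^2\big(2\kappa(A_n,A_n)+34D\big)\le e^{\eta q_n}Y_n,
\end{align}
where $Y_n=1+e^{1/4}\eta^2R^2(2\kappa(A_n,A_n)+34D)$. In every block, regular or not,
\begin{align}
\label{eq:super2}
\EE_nY_n\le\exp(47\eta^2R^2D).
\end{align}

\emph{Summing over blocks.} Let $\mathcal I$ be a fixed interval of blocks. By \eqref{eq:super1} and \eqref{eq:super2}, the products $\prod_{n\in\mathcal I}e^{\eta q_n^\circ}/G_n(A^\circ)$ and $\prod_{n\in\mathcal I}Y_ne^{-47\eta^2R^2D}$ have expectation at most $1$. There are at most $N^2$ intervals. Hence, with probability at least $1-\delta'$, both products are at most $2N^2/\delta'$ for all intervals simultaneously.

Now let $\mathcal I$ be a maximal run of regular blocks. The weight of $A^\circ$ is at least $1/|\Acal|$ before the run and at most $1$ after it. By \eqref{eq:normalizer},
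\begin{align*}
\sum_{n\in\mathcal I}\log G_n(A^\circ)\le\log|\Acal|+\sum_{n\in\mathcal I}(\eta q_n+\log Y_n).
\end{align*}
Combining this with the bounds on the two products yields $\eta\sum_{n\in\mathcal I}(q_n^\circ-q_n)\le\ell+47\eta^2R^2D|\mathcal I|$. There are at most $K$ runs, so the total is at most $K\ell/\eta+47\eta R^2DN=48R\sqrt{KDN\ell}$.
\end{proof}

\subsection*{Part 3 of the proof of Theorem~\ref{thm:active}.}

Consider epoch $j$. The model $A^\circ$ is steerable, $\vb w$ is admissible, and $s_n$ is independent of $\mathcal F_n$. Hence \eqref{eq:plan2} gives $\EE[q_n^\circ\mid\mathcal F_n]\ge\alpha$ and $|q_n^\circ|\le b_Q$. By the Azuma--Hoeffding inequality, $\sum_nq_n^\circ\ge N\alpha-b_Q\sqrt{N\ell}$ except with probability $e^{-\ell/2}\le\delta'$.

In a regular block, \eqref{eq:plan1} applied to the model $A_n$ and the disturbance $\vb r(A_n)$ gives $s_n\ip{v_j}{\phi_h}\ge q_n$. In an exceptional block we use $s_n\ip{v_j}{\phi_h}\ge-b_\phi\ge q_n^\circ-2b_Q$. By Proposition~\ref{prop:regret} and \eqref{eq:Nlarge},
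\begin{align*}
N\ip{v_j}{\psi_j}\ge N\alpha-b_Q\sqrt{N\ell}-2Kb_Q-48R\sqrt{KDN\ell}\ge N\alpha-51R\sqrt{KDN\ell}\ge N\alpha/2 .
\end{align*}
This holds for all epochs with probability at least $1-2J\delta'=1-\delta/2$.

On this event we claim that $\lambda_{\min}(\sum_{j\le J}\psi_j\psi_j^\top)\ge\alpha^2/8$. Suppose not. Then the smallest eigenvalue of every partial sum is also below $\alpha^2/8$. With $\lambda=\alpha^2/8$ and $V_j$ as in Lemma~\ref{lem:det}, the choice of $v_j$ gives $v_j^\top V_{j-1}v_j\le\alpha^2/4$. By the Cauchy--Schwarz inequality,
\begin{align*}
\psi_j^\top V_{j-1}^{-1}\psi_j\ge\frac{\ip{v_j}{\psi_j}^2}{v_j^\top V_{j-1}v_j}\ge1\quad\text{for all }j\le J.
\end{align*}
Lemma~\ref{lem:det} then gives $J<4k\log_2(6b_\phi/\alpha)$, which contradicts \eqref{eq:JK}.

Finally, $y_j=\Astar\psi_j+\bar w_j$, where $\bar w_j$ is the average of $s_nw_h$ over epoch $j$. The time $h$ is determined by $\mathcal F_n$ and $A_n$, and $s_n$ is independent of both. Hence the matrix $W=[\bar w_1,\ldots,\bar w_J]$ is a sum of $JN$ martingale differences, each of Frobenius norm at most $b_w/N$.

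A sum of $n$ martingale differences of norm at most $b$ in a Hilbert space has norm at least $z$ with probability at most $2\exp(-z^2/(2nb^2))$ \cite[Theorem 3.5]{pinelis}. Thus $\norm{W}_F\le b_w\sqrt{2J\log(4/\delta)/N}$ with probability at least $1-\delta/2$. Let $\Psi=[\psi_1,\ldots,\psi_J]$. On the intersection of the two events,
\begin{align*}
\norm{\Ahat-\Astar}_F=\norm{W\Psi^\top(\Psi\Psi^\top)^{-1}}_F\le\frac{\sqrt8}{\alpha}\norm{W}_F\le\frac{4b_w}{\alpha}\sqrt{\frac{J\log(4/\delta)}{N}} .
\end{align*}
Since $N\ge T/(2JH)$, we obtain \eqref{eq:rate}. \hfill$\square$

\section{Related Work}
\label{sec:related}

Our starting point is the work of Mania, Jordan, and Recht \cite{mjr}. From it we take the model class, the idea of aiming at a minimal eigenvector, and the observation that poorly predicted features can be met only a few times. Kakade et al.\ \cite{kakade} proved regret bounds for the same class, Wagenmaker, Shi, and Jamieson \cite{wsj} obtained instance optimal experiment designs, and Lee et al.\ \cite{lee} treated smooth nonlinear parametrizations. These three works use resets and independent Gaussian noise. Musavi et al.\ \cite{musavi} showed that random inputs suffice for analytic features, again under stochastic noise. Example~\ref{ex:intro} shows that analyticity does not protect least squares from a biased disturbance.

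For linear models it has long been known that randomized inputs can replace assumptions on the noise \cite{granichin,ss}. The closest finite time results are those of Simchowitz, Boczar, and Recht \cite{sbr}, whose restriction on the information available to the disturbance is the model for Assumption~\ref{as:noise}, and of Hazan, Kakade, and Singh \cite{hks}. In a linear system the response to the inputs does not depend on the disturbance, so controllability guarantees that the instruments are informative. In a nonlinear system the disturbance also acts on this response. This is the source of both the threshold in Theorem~\ref{thm:threshold} and the lower bound in Theorem~\ref{thm:lower}(b). The latter may be compared with the singly exponential lower bounds for underactuated linear systems \cite{tp}.

For nonlinear systems, set membership methods allow arbitrary bounded disturbances \cite{ho,mn}, but their uncertainty sets need not shrink to a point. Another line of work allows large adversarial disturbances provided that they are sparse in time \cite{kfl,kl,zyls}. In particular, Kim and Lavaei \cite{kl} give one estimator that has the rate $T^{-1/2}$ under independent zero mean noise and bounded error under sparse attacks. Their attacks may react to the current state, so their model and ours are not comparable. We know of no earlier characterization of identifiability for \eqref{eq:system} under persistent nonstochastic disturbances, and of no earlier input design with a guarantee in this setting.

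Several of our tools have a history. Estimating a parameter by requiring the residuals to be unrelated to a randomized treatment is the principle of randomization inference \cite{rosenbaum} and of g-estimation \cite{robins}. It also underlies semiparametric bandits \cite{kws}. The replay \eqref{eq:replay} is related to the recentered instruments of Borusyak and Hull \cite{bh}. Our counterfactuals depend on the unknown parameter and on the unobserved disturbance, and the weights \eqref{eq:omega} are what controls the resulting errors.

The first term of the score \eqref{eq:score} adapts the loss estimator for adversarial linear bandits of Dani, Hayes, and Kakade \cite{dhk}. In our problem the payoff of a model has no linear structure, because its plan depends on it arbitrarily, and only its residuals do. The bonus in \eqref{eq:update} follows Bartlett et al.\ \cite{bartlett}, and the quadratic update is in the spirit of Catoni \cite{catoni}.

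\section{Discussion and Open Problems}
\label{sec:discussion}

The randomness needed to identify a nonlinear system can be supplied entirely by the experimenter. Identification is possible when the inputs influence every feature direction. When feedback also fixes the sign of that influence, the worst case rate is the same as for independent noise, up to logarithmic factors. Several questions remain.
\begin{itemize}
\item Neither of our methods is computationally efficient. In addition to planning, Algorithm~\ref{alg:main} keeps weights on an exponentially large net. Can it be implemented with polynomially many calls to a planner?
\item The burn-in \eqref{eq:burnin} is polynomial for fixed $m$, but its degree is large. What is the optimal burn-in, and is the exponential dependence on $m$ necessary?
\item Steerability with certificates of bounded degree is sufficient for polynomial sample complexity, and influence is not. Is there a natural condition that is both necessary and sufficient?
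\item Theorem~\ref{thm:threshold} concerns the worst initial state and leaves out the case $b_w=b_\star$. What is the threshold for a given initial state, and what can still be learned above it?
\item The proof of Proposition~\ref{prop:regret} does not use the meaning of the polynomials $Q_B$, so it applies to other performance guarantees with polynomial certificates. Does it have an analog for partially observed systems, where residuals cannot be computed?
\end{itemize}

\begin{thebibliography}{99}
\small
\bibitem{aps} Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{NeurIPS}, 2011.
\bibitem{bartlett} P.~Bartlett, V.~Dani, T.~Hayes, S.~Kakade, A.~Rakhlin, and A.~Tewari. High-probability regret bounds for bandit online linear optimization. \emph{COLT}, 2008.
\bibitem{bh} K.~Borusyak and P.~Hull. Nonrandom exposure to exogenous shocks. \emph{Econometrica}, 91, 2023.
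\bibitem{be} P.~Borwein and T.~Erd\'elyi. \emph{Polynomials and Polynomial Inequalities}. Springer, 1995.
\bibitem{catoni} O.~Catoni. Challenging the empirical mean and empirical variance: a deviation study. \emph{Ann.\ Inst.\ H.\ Poincar\'e Probab.\ Statist.}, 48, 2012.
\bibitem{dhk} V.~Dani, T.~Hayes, and S.~Kakade. The price of bandit information for online optimization. \emph{NeurIPS}, 2007.
\bibitem{gl} R.~Gill and B.~Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1, 1995.
\bibitem{granichin} O.~Granichin. Linear regression and filtering under nonstandard assumptions (arbitrary noise). \emph{IEEE Trans.\ Automatic Control}, 49, 2004.
\bibitem{hks} E.~Hazan, S.~Kakade, and K.~Singh. The nonstochastic control problem. \emph{ALT}, 2020.
\bibitem{ho} D.~Ho, H.~Le, J.~Doyle, and Y.~Yue. Online robust control of nonlinear systems with large uncertainty. arXiv:2103.11055, 2021.
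\bibitem{kakade} S.~Kakade, A.~Krishnamurthy, K.~Lowrey, M.~Ohnishi, and W.~Sun. Information theoretic regret bounds for online nonlinear control. \emph{NeurIPS}, 2020.
\bibitem{kfl} J.~Kim, Y.~Fang, and J.~Lavaei. On the sharp input-output analysis of nonlinear systems under adversarial attacks. \emph{ICML}, 2026. arXiv:2505.11688.
\bibitem{kl} J.~Kim and J.~Lavaei. Huber-based robust system identification with near-optimal guarantees across independent and adversarial regimes. arXiv:2603.27586, 2026.
\bibitem{kws} A.~Krishnamurthy, Z.~S.~Wu, and V.~Syrgkanis. Semiparametric contextual bandits. \emph{ICML}, 2018.
\bibitem{lee} B.~Lee, I.~Ziemann, G.~Pappas, and N.~Matni. Active learning for control-oriented identification of nonlinear systems. arXiv:2404.09030, 2024.
\bibitem{mjr} H.~Mania, M.~I.~Jordan, and B.~Recht. Active learning for nonlinear system identification with guarantees. arXiv:2006.10277, 2020.
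\bibitem{mn} M.~Milanese and C.~Novara. Set membership identification of nonlinear systems. \emph{Automatica}, 40, 2004.
\bibitem{musavi} N.~Musavi, Z.~Guo, G.~Dullerud, and Y.~Li. Finite sample identification of analytic nonlinear systems. arXiv:2608.29908, 2026. See also arXiv:2411.00656.
\bibitem{pinelis} I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann.\ Probab.}, 22, 1994.
\bibitem{robins} J.~Robins. Correcting for non-compliance in randomized trials using structural nested mean models. \emph{Comm.\ Statist.\ Theory Methods}, 23, 1994.
\bibitem{rosenbaum} P.~Rosenbaum. Covariance adjustment in randomized experiments and observational studies. \emph{Statistical Science}, 17, 2002.
\bibitem{sbr} M.~Simchowitz, R.~Boczar, and B.~Recht. Learning linear dynamical systems with semi-parametric least squares. \emph{COLT}, 2019.
\bibitem{ss} T.~S\"oderstr\"om and P.~Stoica. \emph{Instrumental Variable Methods for System Identification}. Springer, 1983.
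\bibitem{tp} A.~Tsiamis and G.~Pappas. Linear systems can be hard to learn. \emph{CDC}, 2021.
\bibitem{vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{wsj} A.~Wagenmaker, G.~Shi, and K.~Jamieson. Optimal exploration for model-based RL in nonlinear systems. \emph{NeurIPS}, 2023.
\bibitem{willems} J.~Willems. Dissipative dynamical systems, part I: general theory. \emph{Arch.\ Rational Mech.\ Anal.}, 45, 1972.
\bibitem{zyls} H.~Zhang, B.~Yalcin, J.~Lavaei, and E.~Sontag. Exact recovery guarantees for parameterized non-linear system identification problem under adversarial attacks. Preprint, 2024.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:det}}
\label{app:det}

We have $\det V_j=(1+\psi_j^\top V_{j-1}^{-1}\psi_j)\det V_{j-1}\ge2\det V_{j-1}$. On the other hand, $\det V_n\le(\tr V_n/k)^k\le(\lambda+nb^2/k)^k$. With $z=n/k$ these bounds give $2^z\le1+z\beta^2$. At $z_0=4\log_2(2\beta)$ this inequality fails, because
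\begin{align*}
1+z_0\beta^2\le1+4\beta^2+4\beta^3<16\beta^4=2^{z_0}.
\end{align*}
Since $(2^z-1)/z$ is increasing, it fails for all $z\ge z_0$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

\subsection*{Part (a).}

The state is $(z,y)\in\RR^2$, and $\Ucal$ is the unit ball of $\RR^k$. Let $g=4Hb_w$. Let $\chi\colon\RR\to[0,1]$ be a Lipschitz function that equals $1$ when $\dist(z,Hg\mathbb Z)\le g$ and $0$ when $\dist(z,Hg\mathbb Z)\ge2g$. We set
\begin{align*}
f((z,y),u)=(z+g,0),\qquad\phi((z,y),u)=2\alpha\chi(z)u .
\end{align*}
We consider the matrices whose first row is zero and whose second row is a vector $a$ with $\norm a\le b_A$.

These matrices are steerable. Given $z$ and $v$, choose $h<H$ with $\dist(z+hg,Hg\mathbb Z)\le g/2$, and let $\pi^s$ apply the constant input $sv$. Let $S$ be the sum of the first coordinates of $w_0,\ldots,w_{h-1}$. Then $\chi(z_h)=1$ if $|S|\le g/2$, so $\chi(z_h)\ge1-(2S/g)^2$ for every $\vb w$. Hence $Q^\pm=2\alpha(1-(2S/g)^2)$ satisfies \eqref{eq:plan1}. For admissible $\vb w$ it lies in $[3\alpha/2,2\alpha]$, which gives \eqref{eq:plan2}.

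Start from the origin. Let the noise have first coordinate zero and second coordinate with density $b_w^{-1}\cos^2(\pi w/(2b_w))$ on $[-b_w,b_w]$. This density has Fisher information $\pi^2/b_w^2$. The feature vanishes unless $t\equiv-1,0,1\pmod H$, so $\sum_{t<T}\norm{\phi(x_t,u_t)}^2\le24\alpha^2T/H$. The score of the trajectory is a sum of martingale differences. Hence, for any method, the Fisher information $\mathcal J(a)$ of the data satisfies $\tr\mathcal J(a)\le24\pi^2\alpha^2T/(Hb_w^2)$.

Give the coordinates of $a$ independent priors of the same shape on $[-b_A/\sqrt k,b_A/\sqrt k]$. The Fisher information $\mathcal J_0$ of this prior has trace $\pi^2k^2/b_A^2$. The van Trees inequality \cite{gl} states that every estimator satisfies
\begin{align*}
\EE\norm{\hat a-a}^2\ge\frac{k^2}{\EE\tr\mathcal J(a)+\tr\mathcal J_0}.
\end{align*}
Taking $\hat a$ to be the second row of $\Ahat$ proves the claim. \hfill$\square$

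\subsection*{Part (b).}

The system works like a train of gears. The input turns the first gear by a tiny angle, each gear multiplies the angle, and the last gear makes half a turn. The disturbance hides all of this by giving the first gear a random initial position.

\paragraph{The system.} Let $S=\lfloor H/2\rfloor-7$ and $P=S+7$. For $1\le j\le S$ let $\beta_j=2\pi\cdot2^{-2^{S-j}}$. Then $\beta_S=\pi$, and for $j\ge2$ the ratio $n_j=\beta_j/\beta_{j-1}$ is an integer with $n_j\beta_j=2\pi$.

We identify $\RR^2$ with $\CC$ and write $[\,\cdot\,]$ for the projection onto the unit disc. The input set is $\Ucal=\{0,1,\ii\}$, and $\nu$ is uniform. The state is $(z,\sigma,y,r)\in\RR\times\RR\times\CC\times\CC$, where $z$ is a clock, $\sigma$ stores a bit, $y$ is the current gear, and $r$ is a register. Put $s=\min\{1,(\sigma-1)_+\}$ and $\xi=[r/100]$.

We say that the system is in phase $p\in\{0,\ldots,P-1\}$ if $|z-10p|\le2$. In phase $p$, the four components of the drift $f$ are as follows:
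\begin{itemize}
\item the $z$ component is $10((p+1)\bmod P)$;
\item the $\sigma$ component is $3|u|$ if $p=0$, and $3s$ otherwise;
\item the $y$ component is $0$;
\item the $r$ component is $100[y]$ if $p=S+2$, and $100\xi$ otherwise.
\end{itemize}
The feature $\phi\in\CC$ is given by the second column of the following table. The third column will be used later, with $Y_j(\tau)=\exp(\ii\tau\beta_j/\beta_1)$.
\begin{center}
\begin{tabular}{lll}
phase & feature & disturbance on $y$\\ \hline
$0$ & $0$ & $0$\\
$1$ & $s\beta_1$ & $\tau$\\
$2$ & $s(1-e^{-\ii\beta_1})\,e^{\ii\operatorname{Re}y}$ & $Y_1(\tau)$\\
$j+1$, for $2\le j\le S$ & $s(1-e^{-\ii\beta_j})\,[y]^{n_j}$ & $Y_j(\tau)$\\
$S+2$ & $0$ & $0$\\
$S+3$ and $S+4$ & $2s\xi$ and $2\ii s\xi$ & $Y_S(\tau)$ and $\ii Y_S(\tau)$\\
$S+5$ and $S+6$ & $s(1-|\xi|)$ and $\ii s(1-|\xi|)$ & $0$ and $0$
\end{tabular}
\end{center}
Between the phases we interpolate $f$ and $\phi$ linearly in $z$, and beyond the extreme phases we keep them constant in $z$. Finally, we add to $\phi$ the term $u\min\{1,(\dist(z,\mathcal Z)-1)_+\}$, where $\mathcal Z=\{0,10,\ldots,10(P-1)\}$.

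Since $n_j|1-e^{-\ii\beta_j}|\le2\pi$, the feature map is bounded and Lipschitz with universal constants. The drift is bounded and $cH$-Lipschitz. Let $A_0=0$, and let $A_1$ be the matrix that adds the feature to $y$.

\paragraph{The inputs have influence.} Fix either matrix, a state $x$, an admissible $\vb w$, and a unit vector $v=(v_1,v_2)$. If $\dist(z,\mathcal Z)\ge2$, step $0$ alone contributes $\EE\ip{v}{u-u'}^2\ge2/9$ to $I_H$.

Otherwise, from step $1$ on, the clock stays within distance $1$ of $\mathcal Z$ and advances by one phase per step, and the added term vanishes. Since $H\ge2P$, steps $1,\ldots,H-1$ contain a full period that starts in phase $0$. During the rest of this period $s$ equals the modulus of the input applied in phase $0$. With probability $4/9$ this modulus is $0$ for one of the sequences $\vb u,\vb u'$ and $1$ for the other.

When $s=0$, the last four features of the period vanish. When $s=1$, let $\xi_0$ be the value of $\xi$ in phase $S+3$. One of the four vectors $2\xi_0$, $2\ii\xi_0$, $1-|\xi_0|$, and $\ii(1-|\xi_0|)$ has an inner product with $v$ of magnitude at least
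\begin{align*}
\max\{2|\xi_0|,1-|\xi_0|\}/\sqrt2\ge\sqrt2/3 .
\end{align*}
The disturbance moves $\xi$ by at most $0.01$ per step, so the actual features are within $0.06$ of these four vectors. Since $\sqrt2/3-0.06>0.4$, we obtain $I_H\ge\frac49(0.4)^2>1/16$.

\paragraph{The two matrices look alike.} Start from the origin. In each period draw a fresh $\tau$ uniformly from $[0,1]$, apply the disturbances in the table to $y$, and apply no disturbance to the other coordinates. Under $A_0$, the values of $y$ produced by the phases $1,\ldots,P-1$ are
\begin{align}
\label{eq:gears}
\tau,\ Y_1(\tau),\ \ldots,\ Y_S(\tau),\ 0,\ Y_S(\tau),\ \ii Y_S(\tau),\ 0,\ 0 .
\end{align}
We claim that under $A_1$ they are given by \eqref{eq:gears} with $\tau$ replaced by $\tau'=\tau+s\beta_1$. This is clear if $s=0$. If $s=1$, phase $1$ produces $\tau'$. We have $Y_j(\tau')=e^{\ii\beta_j}Y_j(\tau)$ and $Y_{j-1}^{n_j}=Y_j$, so by induction phase $j+1$ produces
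\begin{align*}
(1-e^{-\ii\beta_j})Y_j(\tau')+Y_j(\tau)=Y_j(\tau').
\end{align*}
In the last four phases $\xi=Y_S(\tau')=-Y_S(\tau)$. They therefore produce $Y_S(\tau')$, $\ii Y_S(\tau')$, $0$, and $0$, as claimed.

Thus, under both matrices, the states of a period are the same function of the past, the inputs, and one real number. This number is uniform on $[0,1]$ under $A_0$ and on $[s\beta_1,1+s\beta_1]$ under $A_1$. We can couple the two experiments so that they separate with probability at most $\beta_1$ in each period. Since $S-1\ge H/2-9$, the total variation distance between them after $T$ steps is at most $T\beta_1\le2\pi/20<1/3$.

The events $\norm{\Ahat-A_0}<1/2$ and $\norm{\Ahat-A_1}<1/2$ are disjoint. Hence the two error probabilities sum to at least $2/3$, and one of them is at least $1/3$. \hfill$\square$

\end{document}
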